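\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,times}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\cmplx}{\mathrm{cmplx}}
\newcommand{\odd}{\mathrm{odd}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SA}{$\mathrm{SA}$\xspace}
\newcommand{\SAplus}{$\mathrm{SA}_+$\xspace}
\newcommand{\LSplus}{$\mathrm{LS}_+$\xspace}

\begin{document}
\title{Lower bounds for CSP refutation above the spectral threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
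\maketitle

\begin{abstract}
Let $P$ be a Boolean predicate whose satisfying assignments support a $(t-1)$-wise uniform distribution, where $t\ge 3$. Mori and Witmer showed that the Sherali-Adams$_+$ and static Lov\'asz-Schrijver$_+$ hierarchies cannot efficiently refute random instances of $\CSP(P)$ with $n^{t/2-\eps}$ constraints. This was later extended to sum of squares, which does succeed with $n^{t/2}\,\mathrm{polylog}(n)$ constraints when $P$ supports no $t$-wise uniform distribution.

We show that the two weaker hierarchies continue to fail beyond this threshold. For every $\eta>0$ and all small enough $\delta>0$, they have value at least $1-\eta$ on a random instance with $n^{t/2+\delta}$ constraints, even after $2^{\Omega(1/\delta)}$ rounds. The value is exactly $1$ if the assumption on $P$ survives fixing any $2t+6$ inputs. For constant $\delta$, the exponential dependence on $1/\delta$ matches the Sherali-Adams upper bounds of O'Donnell and Schramm and of Kothari and Lin. With $n^{t/2}\,\mathrm{polylog}(n)$ constraints our bounds hold for $2^{\Omega(\sqrt{\log n})}$ rounds, which separates these hierarchies from constant-degree sum of squares on random instances.
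\end{abstract}

\section{Introduction}

A random instance of $\CSP(P)$ consists of $m$ constraints on $n$ variables, each obtained by applying a fixed predicate $P:\{\pm1\}^k\to\{0,1\}$ to $k$ random literals. For nontrivial $P$ and $m\gg n$, every assignment violates a constant fraction of the constraints with high probability. A convex relaxation \emph{refutes} the instance if its value is below $1$, and \emph{$\eta$-refutes} it if its value is below $1-\eta$.

The number of constraints needed is governed by $\cmplx(P)$, the least $t$ such that $P^{-1}(1)$ supports no $t$-wise uniform distribution. Suppose that $t=\cmplx(P)\ge3$. Allen, O'Donnell, and Witmer \cite{AOW15} proved that constant-degree sum of squares (SOS) $\Omega(1)$-refutes random instances with $n^{t/2}\,\mathrm{polylog}(n)$ constraints. We call $n^{t/2}$ the \emph{spectral threshold}. Extending \cite{BGMT12,TW13,OW14}, Mori and Witmer \cite{MW16} proved that for $m\le n^{t/2-\eps}$ the Sherali-Adams$_+$ (\SAplus) hierarchy and the stronger static Lov\'asz-Schrijver$_+$ (\LSplus) hierarchy have value $1$ after $\Omega(n^{\eps/(t-2)})$ rounds. Kothari, Mori, O'Donnell, and Witmer \cite{KMOW17} then showed that SOS needs degree $\widetilde\Omega(n/(m/n)^{2/(t-2)})$. Their theorem subsumes the earlier bounds, and it gives nothing once $m\ge n^{t/2}$.

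Above the threshold, even the Sherali-Adams (\SA) linear programs eventually succeed. O'Donnell and Schramm proved this for even arity, and Kothari and Lin recently proved it for odd arity.

\begin{theorem}[\cite{OS19,KL26}]\label{thm:upper}
Fix $k\ge2$, $\eps\in(0,1/8]$, and $\delta\in(0,1/2)$. With high probability, the \SA relaxation of a random $k$-XOR instance with $n^{k/2+\delta}$ constraints has value at most $1/2+\eps$ after $(1/\eps)^{O_k(1/\delta)}$ rounds.\footnote{See \cite[Lemmas~3.9 and~3.10]{KL26} for the number of rounds. These papers include each scope independently. That model can be coupled with ours so that the instances differ in $o(m)$ constraints, which changes the value by $o(1)$.}
\end{theorem}

By the reduction to XOR in \cite{AOW15}, $2^{O(1/\delta)}$ rounds of \SA therefore $\Omega(1)$-refute $\CSP(P)$ with $n^{t/2+\delta}$ constraints. This bound deteriorates rapidly as $\delta\to0$, whereas the SOS degree stays constant. One might hope to remove the loss by a better analysis, or by using the semidefinite constraints of \SAplus and static \LSplus.
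\begin{quote}
Does some fixed number of rounds of these hierarchies reach the spectral threshold? If not, how far past $n^{t/2}$ do the lower bounds extend?
\end{quote}

For weak relaxations some results above the threshold are known. Feige showed that the Lov\'asz theta relaxation of random 3-SAT has normalized value $1-o(1)$ up to $n^{2-o(1)}$ clauses \cite{Fei02}; see also \cite{FO06}. For graphs, Charikar, Makarychev, and Makarychev \cite{CMM09} proved that \SA gaps for Max-Cut on sparse random graphs last for $n^{\Omega(1)}$ rounds, which is exponential in the length of the relevant cycles. They round vectors that encode pairwise correlations. When $t\ge3$ the correlations to be reproduced involve three or more variables, and we need a different construction.

\paragraph{Results} We prove that exponentially many rounds in $1/\delta$ are necessary, even for static \LSplus. The same bounds follow for \SAplus and \SA. Throughout, $3\le t\le k$ are constants, predicates are Boolean, and $\log$ has base $2$.

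\begin{theorem}\label{thm:main}
Let $P$ be $(t-1)$-wise uniform supporting and let $\eta\in(0,1)$. There are $c,\delta_0>0$ such that the following holds whenever $1/\sqrt{\log n}\le\delta\le\delta_0$. With high probability, the static \LSplus relaxation of a random instance of $\CSP(P)$ with $m\le n^{t/2+\delta}$ constraints has value at least $1-\eta$ after $2^{c/\delta}$ rounds.
\end{theorem}

Let $t=\cmplx(P)$ and let $\eta$ be a small enough constant. Together with the upper bound, the theorem shows that for large constant $r$, the $r$-round versions of all three hierarchies begin to $\eta$-refute at
\[
m=n^{t/2+\Theta(1/\log r)}.
\]
Taking $\delta=1/\sqrt{\log n}$, it also shows that they need $2^{\Omega(\sqrt{\log n})}$ rounds to $\eta$-refute random instances that SOS $\eta$-refutes in constant degree.

The value in Theorem~\ref{thm:main} cannot always be $1$. A random $k$-XOR instance with $m\gg n^{k/2}$ contains two contradictory equations with the same scope. Under a stronger hypothesis on $P$ we do obtain value $1$, with no constraints deleted. Call $P$ \emph{robustly} $(t-1)$-wise uniform supporting if $k\ge3t+6$ and every predicate obtained by fixing at most $2t+6$ inputs of $P$ is $(t-1)$-wise uniform supporting.

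\begin{theorem}\label{thm:perfect}
Let $P$ be robustly $(t-1)$-wise uniform supporting. There are $c,\delta_0>0$ such that the following holds whenever $1/\sqrt{\log n}\le\delta\le\delta_0$. With high probability, the static \LSplus relaxation of a random instance of $\CSP(P)$ with $m\le n^{t/2+\delta}$ constraints has value $1$ after $2^{c/\delta}$ rounds.
\end{theorem}

For each $t\ge 3$ there is such a predicate with $\cmplx(P)=t$: take the majority of $4t+13$ parities on disjoint blocks of $t$ inputs. After $2t+6$ inputs are fixed, a majority of the blocks are untouched, and we can assign each of them uniformly subject to having parity $+1$. On the other hand, the sum of the parities is positive on $P^{-1}(1)$ and has mean zero under any $t$-wise uniform distribution.

Finally, the number of rounds in Theorem~\ref{thm:upper} is optimal in $\eps$ and $\delta$ simultaneously, up to the constant in the exponent.

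\begin{theorem}\label{thm:xor}
For every $k\ge3$ there are $c,\delta_0>0$ such that the following holds for all constants $\eps\in(0,1/8]$ and $\delta\in(0,\delta_0]$. With high probability, the static \LSplus relaxation of a random $k$-XOR instance with $m\le n^{k/2+\delta}$ constraints has value more than $1/2+\eps$ after $(1/\eps)^{c/\delta}$ rounds.
\end{theorem}

\paragraph{Techniques} The local distributions of Benabbas et al.\ \cite{BGMT12} are products of $(t-1)$-wise uniform densities, one for each constraint in a closed set. Their consistency rests on boundary expansion. With $n^{t/2+\delta}$ constraints this expansion fails on sets of about $1/\delta$ constraints, so it cannot justify $2^{\Omega(1/\delta)}$ rounds. The offending sets are nearly $t$-regular graphs whose vertices are constraints and whose edges are shared variables.

We add signed correction terms to the product, indexed by such graphs. The idea is borrowed from polymer expansions (e.g., \cite{KP86}) and from counterterms in mathematical physics. The corrections are designed so that every Fourier term responsible for an inconsistency cancels exactly. Each correction is exponentially small in the size of its graph, and few such graphs fit inside a set of $2^{O(c/\delta)}$ constraints, so the corrected product stays nonnegative. For the semidefinite constraints we use the method of Mori and Witmer \cite{MW16}, which builds on \cite{TW13}: after conditioning, the graph of correlated pairs has small components, and each component is covered by a true distribution.

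\section{Preliminaries}

\subsection{Constraint satisfaction problems}
Each constraint $C$ has $k$ \emph{slots}, and each slot holds a literal $\pm x_v$. In a random instance all $km$ literals are independent and uniform. For a set $F$ of slots, $F_C$ denotes its slots in $C$, and $y^F$ is the product of the literals in $F$. Thus $y^F=\pm\prod_{v\in\odd(F)}x_v$, where $\odd(F)$ is the set of variables occurring an odd number of times in $F$. We write $\calC(S)$ for the set of constraints whose variables all lie in $S\subseteq[n]$.

A function $f:\{\pm1\}^k\to\mathbb R$ attached to $C$ has Fourier coefficients $\hat f(T)$ indexed by sets of slots of $C$. We regard it as the function $\sum_T\hat f(T)y^T$ of $x\in\{\pm1\}^n$. Expectations over $x$ are uniform. A \emph{density} is a nonnegative $f$ with $\hat f(\emptyset)=1$. The predicate $P$ is \emph{$(t-1)$-wise uniform supporting} if some density supported on $P^{-1}(1)$ has $\hat f(T)=0$ whenever $0<|T|<t$.

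\subsection{LP and SDP hierarchies}
Let $r\ge k$. An $r$-round \SA solution is a family of distributions $\Pi_X$ on $\{\pm1\}^X$, for $|X|\le r$, such that $\Pi_X$ is the marginal of $\Pi_Y$ whenever $X\subseteq Y$. We write $\pE$ for expectation under these distributions. The \emph{value} of the solution is the average over constraints of the probability that the constraint is satisfied. For $|X|\le r-2$ and $\alpha\in\{\pm1\}^X$, put $x_0=1$ and
\[
M_{X,\alpha}(u,v)=\pE\big[1_{\{x_X=\alpha\}}\,x_ux_v\big],\qquad u,v\in\{0\}\cup[n].
\]
An \SA solution is an \SAplus solution if this matrix is positive semidefinite (PSD) for $X=\emptyset$. It is a \emph{static \LSplus} solution if all of these matrices are PSD. Up to a linear change of variables, these are the PSD conditions of \cite{MW16}. The value of a relaxation is the largest value of a solution. In a solution of value $1$, each $\Pi_X$ is supported on assignments satisfying $\calC(X)$, as the feasibility formulation in \cite{MW16} requires.

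\subsection{Expansion}\label{sec:exp}
Let $D$ be a set of slots. We write $\|D\|$ for the number of constraints it meets, $V(D)$ for its set of variables, and $d_v$ for the \emph{degree} of $v$, that is, the number of slots of $D$ holding $v$. A \emph{leaf} is a variable of degree $1$. For $S\subseteq[n]$ define
\begin{equation}\label{eq:phi}
\begin{split}
\phi(D\mid S)&=2|V(D)\setminus S|-2|D|+t\|D\|\\
&=\sum_{v\in V(D)\setminus S}(2-d_v)-\sum_{v\in S}d_v-\sum_{C:\,D_C\ne\emptyset}(|D_C|-t),
\end{split}
\end{equation}
and let $\phi(D)=\phi(D\mid\emptyset)$. Similar accounting is used in \cite{KMOW17}. For a set $Q$ of constraints, $V(Q)$ and $\phi(Q\mid S)$ refer to the set of all slots of $Q$, so $\phi(Q\mid S)=2|V(Q)\setminus S|-(2k-t)|Q|$.

We use three immediate properties. Adding a variable to $S$ lowers $\phi$ by at most $2$. If $Q$ is the set of constraints met by $D$, then $\phi(D\mid S)\ge\phi(Q\mid S)$, so lower bounds for sets of constraints apply to sets of slots. Finally, for disjoint sets of constraints,
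\begin{equation}\label{eq:chain}
\phi(Q\cup Q'\mid S)=\phi(Q\mid S)+\phi(Q'\mid S\cup V(Q)).
\end{equation}

\begin{definition}
Fix a positive integer $N$ and $\gamma\in(0,1]$.
\begin{itemize}
\item An instance is \emph{$(N,\gamma)$-sparse} if $\phi(Q)\ge-\gamma|Q|/2$ for every set $Q$ of at most $2N$ constraints.
\item A set $S\subseteq[n]$ is \emph{closed} if $\phi(Q\mid S)\ge-\gamma|Q|$ for every set $Q$ of at most $N$ constraints outside $\calC(S)$.
\item A constraint $C$ is \emph{typical} if its variables are distinct, $V(C)$ is closed, and $\calC(V(C))=\{C\}$.
\end{itemize}
\end{definition}

Sparsity is vertex expansion $k-t/2-\gamma/4$. The arguments of \cite{BGMT12,OW14,MW16} need expansion strictly greater than $k-t/2$. The next two lemmas are variants of lemmas in \cite{BGMT12}, and we prove them in Appendix~\ref{app:exp}.

\begin{lemma}\label{lem:random}
Suppose that $m\le n^{t/2+\delta}$, $\gamma=12\delta\le 1$, and $(8kN)^k\le n^\delta$. A random instance is $(N,\gamma)$-sparse with probability at least $1-2n^{-\delta}$. Each constraint is typical with probability at least $1-2n^{-\delta}-k^2/n$.
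\end{lemma}

\begin{lemma}\label{lem:closure}
In an $(N,\gamma)$-sparse instance, every $X\subseteq[n]$ with $|X|\le\gamma N/4$ is contained in a closed set $S$ with $|\calC(S)|\le4|X|/\gamma$ and $|S|\le5k|X|/\gamma$.
\end{lemma}

\section{Overview of the proof}\label{sec:overview}

All three theorems follow from one deterministic statement. Suppose that some slots of the instance have been declared \emph{live}. A set of slots of a single constraint is \emph{active} if it contains at least $t$ live slots. A \emph{node} is an active set of size exactly $t$. A \emph{diagram} is a set $D$ of slots such that every $D_C$ is empty or active. Unions of diagrams are diagrams.

\begin{theorem}\label{thm:det}
For every $K\ge2$ there is $c_1=c_1(k,K)>0$ with the following property. Let $0<\gamma\le c_1$ and $0<\rho\le1-1/K$, and let $r$ be an integer with $1/\gamma\le r\le\rho^{-c_1/\gamma}$. Put $N=r^8$ and $L=1/(5\gamma)$. Consider an $(N,\gamma)$-sparse instance with a density $\mu_C$ for each constraint $C$ and a density $\nu_a$ for each node $a$ of $C$, such that:
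\begin{enumerate}
\item[\textup{(A1)}] For $T\ne\emptyset$, $\hat\mu_C(T)=0$ unless $T$ is active, and $\hat\nu_a(T)=0$ unless $T\setminus a$ is active.
\item[\textup{(A2)}] $\nu_a\le K\mu_C$ pointwise and $|\hat\mu_C(a)|\le\rho$.
\item[\textup{(A3)}] Every nonempty diagram with $\|D\|\le L$ has at least three leaves.
\end{enumerate}
Then there is an $r$-round static \LSplus solution under which the literals of each constraint $C$ lie in the support of $\mu_C$, and have density exactly $\mu_C$ if $C$ is typical.
\end{theorem}

In Section~\ref{sec:construct} we define a corrected version $Z_H$ of the product $\prod_{C\in H}\mu_C$ for each set $H$ of constraints. Section~\ref{sec:pos} shows that $Z_H$ is nonnegative when $H$ is small. Section~\ref{sec:cancel} shows that its marginal on a closed set $S$ does not depend on $H$, provided that $H$ is small and contains $\calC(S)$. These two facts give an \SA solution. Section~\ref{sec:psd} verifies the PSD conditions, and Section~\ref{sec:random} applies the theorem to random instances.

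The hypotheses of Theorem~\ref{thm:det} are in force through Section~\ref{sec:psd}. We set
\[
s=\lceil8K\ln(3K)\rceil,\qquad J=\lceil24K^2k^{2s+1}\rceil,\qquad q=2sJ,\qquad\Lambda=k^{6q+2},
\]
which depend only on $k$ and $K$, and
\[
\theta=200\Lambda\gamma,\qquad\beta=\Lambda\theta.
\]
The constant $c_1$ is chosen last, small enough in terms of $k$ and $K$. In particular $\gamma\le1/(10k)$, $s\le L$, and $\beta<1$. We often use that a ball of radius $d$ in a graph of maximum degree $k$ has at most $k^{d+1}$ vertices.

Both main steps rely on the fact that a diagram with few leaves is close to a $t$-regular graph. A constraint $C$ met by a diagram $D$ is \emph{regular} with respect to $S$ if $|D_C|=t$ and each slot of $D_C$ holds a variable that lies outside $S$ and has degree $2$ in $D$. The other constraints met by $D$ are \emph{irregular}.

\begin{fact}\label{fact:irr}
If all leaves of a diagram $D$ lie in $S$, then at most $-3\phi(D\mid S)$ constraints are irregular.
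\end{fact}
\begin{proof}
Every term in the second line of \eqref{eq:phi} contributes a nonpositive amount. A variable in $S$ makes at most $d_v$ constraints irregular. A variable outside $S$ with $d_v\ge3$ makes at most $d_v\le3(d_v-2)$ constraints irregular. Any remaining irregular constraint has $|D_C|-t\ge1$.
\end{proof}

\section{The corrected densities}\label{sec:construct}

A \emph{link} is an unordered pair $\{(a,i),(b,j)\}$, where $a$ and $b$ are nodes, possibly equal, and $i\in a$ and $j\in b$ are distinct slots holding the same variable. It \emph{uses} the slots $i$ and $j$.

\begin{definition}
A \emph{web} is a set $G$ of links that uses no slot twice and involves at most one node of each constraint. We view it as a multigraph on the nodes that its links involve, and write $\ell(G)$ for the number of these nodes. A node is \emph{full} in $G$ if all $t$ of its slots are used. The number of unused slots in the nodes of $G$ is $\partial G=t\ell(G)-2|G|$.
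\end{definition}

Every subset of a web is a web. The union of the nodes of $G$ is a diagram with at most $\partial G$ leaves. So (A3) gives
\begin{equation}\label{eq:girth}
G\ne\emptyset\ \text{ and }\ \partial G=0\quad\Longrightarrow\quad\ell(G)>L.
\end{equation}

We need a local rule that marks few nodes of a web but never leaves a large region unmarked. We use greedy selection by color classes, a standard device in distributed computing (see, e.g., \cite{Lin92}). Let $\chi$ assign independent uniform colors in $[J]$ to the constraints. Nodes inherit their colors and their order from their constraints.

A node of $G$ \emph{clashes} if an earlier node of the same color lies within distance $2s$. Now process the colors in increasing order, and \emph{select} a node if it does not clash and no selected node of smaller color lies within distance $2s$. Selected nodes are more than $2s$ apart, and every node is within distance $2s$ of one that clashes or is selected.

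A node $a$ is a \emph{center} of $G$ if it clashes or is selected, and all nodes within distance $q$ of $a$ are full. An \emph{anchor} is a node that is a center or is not full. Let $B_G(a)$ be the set of links of $G$ with an endpoint within distance $q$ of $a$.

\begin{lemma}\label{lem:centers}
The following hold for every web $G$, the first three for every coloring.
\begin{enumerate}
\item Whether $a$ is a center, and whether it is an anchor, are determined by $B_G(a)$.
\item For $G'\subseteq G$, the centers of $G'$ are the centers $a$ of $G$ with $B_G(a)\subseteq G'$. For these, $B_{G'}(a)=B_G(a)$.
\item If all nodes within distance $2q$ of $a$ are full, then some center lies within distance $q$ of $a$.
\item If $j(G)$ is the number of centers, then $\E_\chi\big[(3K)^{j(G)}\big]\le e^{\ell(G)/(4K)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By induction on $i$, the ball of radius $2si$ around a node of color $i$ determines whether it clashes and whether it is selected. This gives part~1. If $B_G(a)\subseteq G'\subseteq G$, then $B_{G'}(a)=B_G(a)$. The same equality holds if $a$ is a center of $G'$, since no link can be added at a full node. So part~2 follows from part~1. For part~3, any clashing or selected node within distance $2s\le q$ of $a$ is a center.

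For part~4, write $\ell=\ell(G)$. The balls of radius $s$ around the selected centers are disjoint. Each has more than $s$ nodes, since otherwise it would be a whole component consisting of at most $L$ full nodes, contrary to \eqref{eq:girth}. So at most $\ell/s$ centers are selected. When the colors are revealed in order, each node clashes with conditional probability at most $k^{2s+1}/J$. The expectation is therefore at most $(3K)^{\ell/s}(1+3Kk^{2s+1}/J)^\ell\le e^{\ell/(4K)}$.
\end{proof}

Call a web $E$ \emph{dense} if $\partial E<\theta\,\ell(E)$. Let $G^\circ$ be the union of the sets $B_G(a)$ over the centers $a$ of $G$. Set $g(G)=0$ if $G^\circ$ has a dense subset, and $g(G)=1$ otherwise. The weight of a web is the M\"obius transform
\[
\xi(G)=\sum_{G'\subseteq G}(-1)^{|G\setminus G'|}g(G').
\]
In particular $\xi(\emptyset)=1$. To a web $G$ and a constraint $C$ we associate the factor
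\[
f_{C,G}=\begin{cases}
\mu_C&\text{if $G$ has no node in $C$,}\\
\hat\mu_C(a)\,y^a\,\mu_C&\text{if its node $a$ in $C$ is not an anchor,}\\
\hat\mu_C(a)\,y^a\,\nu_a&\text{if its node $a$ in $C$ is an anchor.}
\end{cases}
\]

\begin{definition}
For a set $H$ of constraints, let
\[
Z_H=\E_\chi\sum_{G}\xi(G)\prod_{C\in H}f_{C,G},
\]
where the sum is over the webs in $H$, meaning those whose nodes all belong to constraints of $H$.
\end{definition}

The empty web contributes $\prod_{C\in H}\mu_C$. Relative to this term, a node that is not an anchor contributes a factor of absolute value at most $\rho$, which will make the corrections small. An anchor may contribute a factor as large as $K$. In exchange its factor has no constant term, so a web can only affect Fourier terms that meet all of its anchors.

\section{The corrected densities are nonnegative}\label{sec:pos}

In this section we prove the following estimate.

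\begin{theorem}\label{thm:pos}
If $|H|\le r^5$, then $\frac12\prod_{C\in H}\mu_C\le Z_H\le\frac32\prod_{C\in H}\mu_C$ pointwise.
\end{theorem}

We first show that only webs with few unused slots contribute. Then we count those webs.

\begin{lemma}\label{lem:xi}
We have $|\xi(G)|\le3^{j(G)}$. If $\xi(G)\ne0$, then $\partial G\le\beta\,\ell(G)$.
\end{lemma}
\begin{proof}
Let $U$ be the union of the inclusion-minimal dense subsets of $G$. The function
\[
h(E)=\partial E-\theta\ell(E)=(t-\theta)\ell(E)-2|E|
\]
is submodular on subsets of $G$. If $E$ is a minimal dense set and $E\not\subseteq U'$, then $h(E\cap U')\ge0$, and so $h(U'\cup E)\le h(U')+h(E)<h(U')$. Adding the minimal dense sets one at a time gives $\partial U\le\theta\ell(U)$.

For $G'\subseteq G$, the value $g(G')$ depends only on $(G')^\circ\cap U$. Let $I$ be the set of centers $a$ of $G$ for which $B_G(a)$ meets $U$. By Lemma~\ref{lem:centers}(2), $g(G')$ is a $\{0,1\}$-valued function of the indicators $\zeta_a=1_{\{B_G(a)\subseteq G'\}}$, $a\in I$. Write it as $\sum_{A\subseteq I}\lambda_A\prod_{a\in A}\zeta_a$, where $|\lambda_A|\le2^{|A|}$. Then $\xi(G)$ is the sum of $\lambda_A$ over those $A$ with $\bigcup_{a\in A}B_G(a)=G$. This gives $|\xi(G)|\le3^{|I|}$.

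If $\xi(G)\ne0$, it also gives $G=\bigcup_{a\in I}B_G(a)$. Every node of $G$ is then within distance $2q+1$ of a node of $U$. For a node outside $U$, a nearest node of $U$ is not full in $U$, and there are at most $\partial U$ such nodes. So at most $k^{2q+2}\,\partial U$ nodes lie outside $U$, and
\[
\partial G\le(1+tk^{2q+2})\,\partial U\le\Lambda\theta\,\ell(G).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:count}
If $|H|\le r^5$, then at most $r^{222k^2\beta\ell}$ webs $G$ in $H$ have $\ell(G)=\ell$ and $\partial G\le\beta\ell$.
\end{lemma}
\begin{proof}
Call $A\subseteq H$ a \emph{code} for a web $G$ if it satisfies two conditions. First, $A$ contains the constraint of every node that is not full. Second, every nonempty set $Y$ of nodes whose constraints lie outside $A$ is joined to the remaining nodes by more than $\gamma|Y|$ links.

\emph{Each web being counted has a code of size at most $3\beta\ell$.} By \eqref{eq:girth}, $G$ has at most $\beta\ell+5\gamma\ell$ components. Take a rooted spanning tree of each, and repeatedly detach a lowest subtree with at least $1/(2t\gamma)$ nodes. Counting the remainders, this partitions the nodes into at most $(\beta+5\gamma+2t\gamma)\ell$ connected pieces. Each piece has fewer than $1+1/(2\gamma)\le1/\gamma$ nodes. Put into $A$ the constraint of one node from each piece and the constraints of all nodes that are not full. Then $|A|\le3\beta\ell$. A set $Y$ as above meets more than $\gamma|Y|$ pieces, and each of them contains a link leaving $Y$.

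\emph{Webs with the same code lie in a small common diagram.} Fix $A\subseteq H$ with $|A|\le3\beta\ell$, and let $X=V(A)$. Since $|X|\le kr^5\le\gamma N/4$, Lemma~\ref{lem:closure} gives a closed $S\supseteq X$ with $|\calC(S)|\le4|X|/\gamma$. Let $G$ be a web in $H$ with code $A$, and let $Y$ be its set of nodes outside $\calC(S)$. These nodes are full, and each link leaving $Y$ is at a variable of $S$. If $Y$ were nonempty, the union of its nodes would be a diagram with no leaf outside $S$ and with more than $\gamma|Y|$ slots holding variables of $S$. By \eqref{eq:phi}, this contradicts closedness.

Let $D$ be the union of the nodes of all webs in $H$ with code $A$. We have shown that $\|D\|\le4|X|/\gamma$, so sparsity gives
\[
\phi(D\mid X)\ge-\gamma\|D\|/2-2|X|\ge-4|X|.
\]
All leaves of $D$ lie in $X$, because nodes outside $A$ are full. By Fact~\ref{fact:irr}, at most $12|X|\le36k\beta\ell$ constraints of $D$ are irregular with respect to $X$.

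\emph{The irregular constraints determine the web.} For each irregular constraint, record its node in $G$, if there is one, and the partner of each used slot. This allows at most $2^k(kr^5+1)^k\le r^{6k}$ possibilities per constraint. A regular constraint $C$ lies outside $A$. If it occurs in $G$, its node is $D_C$ and is full, and each of its slots is linked to the only other slot of $D$ holding the same variable. Every component of $G$ contains a constraint of $A$, which is irregular. So $G$ can be recovered from the record by following links outward from the irregular constraints.

There are at most $(r^5+1)^{3\beta\ell}\le r^{18\beta\ell}$ choices of $A$, and at most $r^{216k^2\beta\ell}$ records for each.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Consider a nonempty web $G$ with $\ell$ nodes and $\xi(G)\ne0$. By Lemma~\ref{lem:xi}, $\partial G\le\beta\ell$. Either $\partial G\ge1$ or \eqref{eq:girth} applies, and in both cases $\ell\ge1/\beta$. There are at most $j(G)+\beta\ell$ anchors, so (A2) gives
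\[
\Big|\xi(G)\prod_{C\in H}f_{C,G}\Big|\le(3K)^{j(G)}K^{\beta\ell}\rho^\ell\prod_{C\in H}\mu_C.
\]
Since $\rho\le1-1/K$, we have $e^{1/(4K)}\le\rho^{-1/4}$. Recall that $\beta=200\Lambda^2\gamma$ and $r\le\rho^{-c_1/\gamma}$. For small $c_1$ it follows that $K^\beta\le\rho^{-1/4}$ and $r^{222k^2\beta}\le\rho^{-1/4}$. By Lemmas~\ref{lem:centers}(4) and~\ref{lem:count}, the total contribution of the nonempty webs has absolute value at most $\prod_{C\in H}\mu_C$ times
\[
\sum_{\ell\ge1/\beta}\rho^{\ell/4}\le\sum_{\ell\ge1/\beta}e^{-\ell/(4K)}\le\frac12.\qedhere
\]
\end{proof}

\section{Large diagrams cancel}\label{sec:cancel}

Throughout this section, $S$ is closed and $H\supseteq\calC(S)$ is a set of at most $N$ constraints.

\begin{theorem}\label{thm:cons}
$\E[Z_H\mid x_S]=Z_{\calC(S)}$.
\end{theorem}

Expanding each factor in the Fourier basis gives $Z_H=\E_\chi\sum_Fw_H(F)\,y^F$. Here $F$ ranges over sets of slots of $H$, and
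\[
w_H(F)=\sum_G\xi(G)\,w(F,G),\qquad w(F,G)=\prod_{C\in H}\hat f_{C,G}(F_C).
\]
In the three cases defining $f_{C,G}$, the coefficient $\hat f_{C,G}(T)$ equals, respectively,
\begin{equation}\label{eq:coef}
\hat\mu_C(T),\qquad\hat\mu_C(a)\,\hat\mu_C(T\triangle a),\qquad\hat\mu_C(a)\,\hat\nu_a(T\triangle a).
\end{equation}
All three equal $\hat\mu_C(a)$ when $T=a$. By (A1), the third vanishes unless $T=a$ or $T\setminus a$ is active.

Fix $\chi$ and $F$, and put $O=\odd(F)\setminus S$. Call a web $G$ in $H$ \emph{compatible} if $w(F,G)\ne0$. If no web is compatible then $w_H(F)=0$, so suppose that one is. Define $D(F)$ to be the set of slots outside $\calC(S)$ that belong to $F$ or are used by some compatible web.

\begin{claim}\label{cl:diagram}
$D(F)$ is a diagram. Its variables include $O$, and its leaves lie in $S\cup O$.
\end{claim}
\begin{proof}
Let $G$ be compatible. If $G$ has no node in $C$, then $F_C$ is empty or active. If it has an anchor in $C$, then $F_C$ is active. Otherwise its node in $C$ is full. So $F$ together with the slots used by $G$ forms a diagram, and hence so does $D(F)$. A variable outside $S$ does not occur in $\calC(S)$, which gives $O\subseteq V(D(F))$. If such a variable is a leaf of $D(F)$, then no compatible web has a link at it. It therefore occurs exactly once in $F$ and belongs to $O$.
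\end{proof}

The next lemma is the main step. Its second case will be used for the PSD conditions.

\begin{lemma}\label{lem:cancel}
Suppose that $D=D(F)$ is nonempty, and that either $O=\emptyset$, or $|O|\le2$ and $\|D\|>L$. Then $w_H(F)=0$, and $F$ has a slot outside $\calC(S)$.
\end{lemma}
\begin{proof}
In both cases closedness gives
\[
\phi(D\mid S\cup O)\ge-\gamma\|D\|-2|O|\ge-21\gamma\|D\|.
\]
By Fact~\ref{fact:irr}, at most $63\gamma\|D\|$ constraints of $D$ are irregular with respect to $S\cup O$. Form a multigraph $\Gamma$ on the constraints of $D$, with an edge for each variable outside $S\cup O$ that has degree $2$ in $D$. The \emph{depth} of a constraint is its distance in $\Gamma$ from the irregular constraints, which may be infinite. The number of constraints of depth at most $6q$ is at most
\begin{equation}\label{eq:shallow}
63\gamma k^{6q+1}\|D\|\le\|D\|/2.
\end{equation}

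\emph{Step 1: compatible webs follow $\Gamma$ at regular constraints.} Let $C$ be regular, so that $D_C$ is a node. Suppose that a compatible web has a node $a$ in $C$. We claim that $a=D_C$. If $a$ is not an anchor, it is full and so $a\subseteq D_C$. If it is an anchor, then either $a=F_C\subseteq D_C$ or $F_C\setminus a$ is active. The latter is impossible, because $D_C$ also contains a used slot of $a$ and has only $t$ slots. This proves the claim.

Each slot of $D_C$ has only one possible partner in $D$. So the links of a compatible web at $C$ run along edges of $\Gamma$. Moreover, since $F_C\subseteq D_C$ and a compatible web exists, \eqref{eq:coef} and (A1) show that $F_C$ is either $\emptyset$ or $D_C$.

\emph{Step 2: $F_C=D_C$ whenever $C$ has depth more than $2q$.} Suppose instead that $F_C=\emptyset$. As $D$ meets $C$, some compatible web $G$ has a node in $C$. Variables outside $S\cup O$ have even degree in $F$, so $F$ contains both or neither of the two slots of each edge of $\Gamma$. By Step~1, $F$ therefore misses every constraint within distance $2q$ of $C$ in $\Gamma$. These include the constraints of all nodes within distance $2q$ of $D_C$ in $G$. Since $F$ meets the constraint of every anchor of $G$, none of these nodes is an anchor. Hence all of them are full and none is a center, contradicting Lemma~\ref{lem:centers}(3).

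By \eqref{eq:shallow}, some constraint has depth more than $2q$. So $F$ has a slot outside $\calC(S)$.

\emph{Step 3: deep links can be switched on and off.} Let $E$ be the set of edges of $\Gamma$ with an endpoint of depth more than $4q$, regarded as links between the nodes $D_C$. Let $G$ be compatible. By Step~1, $G\cup E$ is a web, and its links at regular constraints run along $\Gamma$. We claim that
\[
w(F,G')=w(F,G)\qquad\text{whenever}\quad G\setminus E\subseteq G'\subseteq G\cup E.
\]
A constraint of depth more than $2q$ contributes $\hat\mu_C(D_C)$ to both products, by Step~2 and \eqref{eq:coef}. Now let $C$ be any other constraint of $H$. If $G\cup E$ has no node in $C$, both factors are $\mu_C$. Otherwise let $a$ be that node. In $G\cup E$, every node within distance $q$ of an endpoint of $E$ has depth at least $3q$. So $B_{G\cup E}(a)$ is disjoint from $E$, and $B_G(a)=B_{G'}(a)$. Lemma~\ref{lem:centers}(1) then gives $f_{C,G}=f_{C,G'}$, proving the claim.

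The compatible webs therefore split into classes $\{G_0\cup E':E'\subseteq E\}$, with $G_0\cap E=\emptyset$, on each of which $w(F,\cdot)$ is constant. By M\"obius inversion in the coordinates of $E$,
\begin{equation}\label{eq:class}
\sum_{E'\subseteq E}\xi(G_0\cup E')=\sum_{G_1\subseteq G_0}(-1)^{|G_0\setminus G_1|}\,g(G_1\cup E).
\end{equation}

\emph{Step 4: every term on the right of \eqref{eq:class} is zero.} Let $E_1\subseteq E$ consist of the links with an endpoint of depth more than $6q$. In $G_1\cup E$, all nodes within distance $2q$ of such an endpoint have depth more than $4q$, so they are full. By Lemma~\ref{lem:centers}(3), $E_1\subseteq(G_1\cup E)^\circ$. Every constraint of depth more than $6q$ gives a full node of $E_1$. So \eqref{eq:shallow} implies $\ell(E_1)\ge\|D\|/2$ and
\[
\partial E_1\le t\cdot63\gamma k^{6q+1}\|D\|\le126\Lambda\gamma\,\ell(E_1)<\theta\,\ell(E_1).
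\]
Thus $E_1$ is dense and $g(G_1\cup E)=0$. Every class contributes zero to $w_H(F)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Taking the conditional expectation keeps exactly the terms with $\odd(F)\subseteq S$. If such an $F$ has a slot outside $\calC(S)$, then $w_H(F)=0$ by Lemma~\ref{lem:cancel}. If it has none, the second conclusion of that lemma shows that every compatible web lies in $\calC(S)$. For a web in $\calC(S)$, each remaining constraint contributes $\hat\mu_C(\emptyset)=1$. Hence $w_H(F)=w_{\calC(S)}(F)$.
\end{proof}

We can now define the solution. For each $X$ with $|X|\le r^3$, use Lemma~\ref{lem:closure} to fix a closed $S_X\supseteq X$, and let $H_X=\calC(S_X)$. Since $5k/\gamma\le r^2/2$, both $S_X$ and $H_X$ have size at most $r^2|X|/2$. Set
\[
\Pi_X(\alpha)=\E\big[Z_{H_X}\,1_{\{x_X=\alpha\}}\big].
\]

\begin{corollary}\label{cor:sa}
The family $\{\Pi_X\}$ is an $r^3$-round \SA solution. Under it, the literals of each constraint $C$ lie in the support of $\mu_C$, and have density $\mu_C$ if $C$ is typical.
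\end{corollary}
\begin{proof}
Theorem~\ref{thm:pos} gives nonnegativity and the statement about supports. The empty set is closed, so Theorem~\ref{thm:cons} gives $\E[Z_{H_X}]=Z_\emptyset=1$. The same theorem shows that $\Pi_X$ and $\Pi_Y$ are both marginals of $Z_{H_X\cup H_Y}$, which proves consistency. For typical $C$, apply it with $S=V(C)$. There are no links inside $C$, so $Z_{\{C\}}=\mu_C$.
\end{proof}

\section{Conditional correlations have small components}\label{sec:psd}

To finish the proof of Theorem~\ref{thm:det}, we adapt the correlation graph argument of \cite{MW16}.

\begin{lemma}
For $|X|\le r$, every matrix $M_{X,\alpha}$ of this solution is PSD.
\end{lemma}
\begin{proof}
Let $S=S_X$, so that $|S|\le r^3/2$. The matrix $M_{X,\alpha}$ is the sum of the matrices $M_{S,\alpha'}$ over the extensions $\alpha'$ of $\alpha$. It suffices to treat one of these.

Suppose that $O$ consists of one or two variables outside $S$ and that
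\[
\pE\Big[1_{\{x_S=\alpha'\}}\prod_{v\in O}x_v\Big]\ne0.
\]
This expectation is computed from $Z_H$ with $H=H_{S\cup O}\supseteq\calC(S)$. So for some coloring there is an $F$ with $\odd(F)\setminus S=O$ and $w_H(F)\ne0$. By Claim~\ref{cl:diagram} and Lemma~\ref{lem:cancel}, $D^O=D(F)$ is a diagram outside $\calC(S)$ with $\|D^O\|\le L$, whose variables include $O$ and whose leaves lie in $S\cup O$.

If a nonempty diagram $D$ with $\|D\|\le L$ has at most $j\le2$ leaves outside a set $S'$, then (A3) puts at least $3-j$ leaves inside $S'$. By \eqref{eq:phi},
\begin{equation}\label{eq:small}
\phi(D\mid S')\le2j-3.
\end{equation}
For $|O|=1$ this gives $\phi(D^O\mid S)\le-1<-\gamma L$, which contradicts closedness. So all entries of $M_{S,\alpha'}$ between $\{0\}\cup S$ and $[n]\setminus S$ vanish.

Join distinct $u,v\notin S$ when $M_{S,\alpha'}(u,v)\ne0$. We show that each component $U$ of this graph has at most $2kL$ vertices. Suppose not. Let $Q_1$ be the set of constraints of $D^{O}$ for some edge $O$ of $U$. By \eqref{eq:small}, $\phi(Q_1\mid S)\le1$.

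For $i=1,2$, suppose that we have $Q_i\supseteq Q_1$ with $|Q_i|\le iL$. The set $V(Q_i)$ meets $U$ but does not contain it, so some edge $\{u,v\}$ has $u\in V(Q_i)$ and $v\notin V(Q_i)$. Remove the slots of $Q_i$ from $D^{\{u,v\}}$. What remains is a nonempty diagram whose only possible leaf outside $S\cup V(Q_i)$ is $v$. Add its constraints to $Q_i$ to form $Q_{i+1}$. By \eqref{eq:chain} and \eqref{eq:small}, $\phi(Q_{i+1}\mid S)\le\phi(Q_i\mid S)-1$. We arrive at $|Q_3|\le3L$ and $\phi(Q_3\mid S)\le-1<-3\gamma L$, again contradicting closedness.

Thus $M_{S,\alpha'}$ is block diagonal. The block on $\{0\}\cup S$ is $\Pi_S(\alpha')\,(1,\alpha')(1,\alpha')^\top$. The block of a component $U$ is the expectation of $1_{\{x_S=\alpha'\}}x_Ux_U^\top$ under $\Pi_{S\cup U}$, which is defined because $|S\cup U|\le r^3$. All of these blocks are PSD.
\end{proof}

Together with Corollary~\ref{cor:sa}, this proves Theorem~\ref{thm:det}.

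\section{Lower bounds for random instances}\label{sec:random}

We first choose the parameters for Theorems~\ref{thm:main} and~\ref{thm:perfect}. In both proofs $K$ is a constant and $\rho=1-1/K$. Put $\gamma=12\delta$, $r=\lceil2^{c/\delta}\rceil$, and $N=r^8$, where
\[
c=\min\Big\{\frac{1}{18k},\ \frac{c_1\log(1/\rho)}{24}\Big\}.
\]
For small enough $\delta_0$ we have $\gamma\le c_1$ and $1/\gamma\le r\le2^{2c/\delta}\le\rho^{-c_1/\gamma}$. Since $\delta^2\log n\ge1$,
\[
(8kN)^k\le r^{9k}\le2^{1/\delta}\le n^\delta,
\]
and $n^\delta\to\infty$. By Lemma~\ref{lem:random} and Markov's inequality, with high probability the instance is $(N,\gamma)$-sparse and all but $o(m)$ constraints are typical. It remains to arrange (A1)--(A3).

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mu^*$ be a $(t-1)$-wise uniform density supported on $P^{-1}(1)$, and take $K=2/\eta$. For a typical constraint, make all slots live and set
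\[
\mu_C=(1-\rho)+\rho\mu^*,\qquad\nu_a=1.
\]
For any other constraint, make no slot live and set $\mu_C=1$. Conditions (A1) and (A2) are immediate.

Suppose that a nonempty diagram with at most two leaves meets a set $Q$ of at most $L$ constraints. By \eqref{eq:phi}, $\phi(Q)\le2$. Any $C\in Q$ is typical, so $\phi(\{C\})=t\ge3$. Then \eqref{eq:chain} gives $\phi(Q\setminus\{C\}\mid V(C))\le-1<-\gamma L$, which contradicts typicality. Hence (A3) holds.

The solution from Theorem~\ref{thm:det} satisfies each typical constraint with probability at least $\rho=1-\eta/2$. Its value is at least $1-\eta$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perfect}]
Begin with all slots live. While some nonempty diagram with $\|D\|\le L$ has at most two leaves, choose one and declare all of its slots dead. Diagrams are always taken with respect to the currently live slots. The process terminates, and then (A3) holds.

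We claim that the set $W_C$ of dead slots of a constraint $C$ has size at most $t+6$. Let $U$ be the union of the first $j$ chosen diagrams that meet $C$, where $1\le j\le4$. Each of them kills at least $t$ new slots of $C$, so $|U_C|\ge jt$. The set $U$ has at most $2j$ leaves and has at least $t$ slots in every constraint it meets. Sparsity gives $\phi(U)\ge-2\gamma L>-1$, and $\phi(U)$ is an integer. By \eqref{eq:phi},
\[
0\le\phi(U)\le2j-(|U_C|-t).
\]
For $j=4$ this would give $3t\le8$, which is false. So at most three chosen diagrams meet $C$, and the same inequality proves the claim.

For a set $W$ of at most $2t+6$ inputs, define a density $\lambda_W$ on $P^{-1}(1)$ as follows. Assign $W$ uniformly, and then draw the other inputs from a $(t-1)$-wise uniform distribution on satisfying assignments of the restricted predicate. Then $\hat\lambda_W(T)=0$ for every nonempty $T$ with $|T\setminus W|<t$.

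For each node $a$ of $C$, let $\nu_a=\lambda_{W_C\cup a}$, and let $\mu_C$ be the average of these densities. This gives (A1). Each constraint has at least one node and at most $K=2^k$ nodes, so $\nu_a\le K\mu_C$. Since $\hat\nu_a(a)=0$, we also have $|\hat\mu_C(a)|\le1-1/K$, which gives (A2). Every $\mu_C$ is supported on $P^{-1}(1)$, so the solution from Theorem~\ref{thm:det} has value $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:xor}]
Use the densities from the proof of Theorem~\ref{thm:main} with $t=k$, $K=2$, and $\rho=4\eps\le1/2$. Take $\gamma=12\delta$, $c=c_1(k,2)/72$, and $r=\lceil(1/\eps)^{c/\delta}\rceil$. Since $8\le1/\eps\le\rho^{-3}$, for $\delta_0$ small in terms of $k$ we have $\gamma\le c_1$ and
\[
1/\gamma\le r\le(1/\eps)^{2c/\delta}\le\rho^{-c_1/\gamma}.
\]
Now $r$ is a constant, so Lemma~\ref{lem:random} applies for large $n$. Each typical constraint is satisfied with probability $(1+\rho)/2$, and the value is at least $1/2+2\eps-o(1)$.
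\end{proof}

\appendix
\section{Proofs from Section~\ref{sec:exp}}\label{app:exp}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Fix a set $X$ of at most $k$ variables and a set $Q$ of $j$ constraints, where $1\le j\le2N$. Reveal the $kj$ slots of $Q$ in order. Call a slot a repeat if its variable lies in $X$ or has already appeared. Each slot is a repeat with conditional probability at most $(kj+k)/n\le4kN/n$. If there are $e$ repeats, then $\phi(Q\mid X)=tj-2e$. So $\phi(Q\mid X)<-\gamma j/2$ requires $e>(t/2+3\delta)j$. A union bound over $Q$ and over the positions of the repeats shows that this happens for some $Q$ with probability at most
\[
\sum_{j\ge1}m^j\,2^{kj}(4kN)^{kj}\,n^{-(t/2+3\delta)j}\le\sum_{j\ge1}n^{-\delta j}\le2n^{-\delta}.
\]
Taking $X=\emptyset$ gives sparsity.

For the second statement, condition on $C$ and apply the same bound to the other constraints with $X=V(C)$. Outside the bad event no other constraint $C'$ lies within $X$, since it would have $\phi(\{C'\}\mid X)=t-2k<-1$, and $X$ is closed. The variables of $C$ are distinct except with probability at most $k^2/n$.
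\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
Let $Q$ be a largest set of at most $2N$ constraints with $\phi(Q\mid X)\le-\gamma|Q|$. The empty set qualifies, so $Q$ exists. Sparsity gives $\phi(Q\mid X)\ge-\gamma|Q|/2-2|X|$, and hence $|Q|\le4|X|/\gamma\le N$.

Put $S=X\cup V(Q)$, so that $|S|\le5k|X|/\gamma$. By \eqref{eq:chain} and maximality, every nonempty set $Q'$ of at most $N$ constraints outside $Q$ satisfies $\phi(Q'\mid S)>-\gamma|Q'|$. A single constraint of $\calC(S)\setminus Q$ would violate this inequality. So $\calC(S)=Q$, and $S$ is closed.
\end{proof}

\end{document}
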